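# Basin Weights and Three Regimes of Forgetting for SGD with Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

On a scale-invariant loss with several basins, stochastic gradient descent (SGD) with weight decay settles into a mixture of local equilibria. We ask how large the initial effective learning rate must be for the weights of this mixture to be nearly independent of the initial parameter. We first prove that, as this rate grows, the weights converge to a canonical probability vector. This vector does not depend on the magnitude of the noise, and it can be far from the Gibbs weights at every temperature. Our main result determines the worst-case rate needed in dimension $d$. It is governed by the Lipschitz constant $\Lambda$ of the normalized gradient noise: it is $d^{1/(1-\Lambda^2)+o(1)}$ for $\Lambda<1$, $e^{\Theta(d)}$ for $\Lambda=1$, and $\exp(e^{\Theta(d)})$ for $\Lambda>1$. Isotropic noise requires a rate of order $d$, while the doubly exponential regime already occurs for noise whose condition number is arbitrarily close to one.

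## 1. Introduction

### 1.1. Background and motivation

Consider SGD with learning rate $\eta$ and intrinsic learning rate $\lambda_e$,

$$w_{n+1}=(1-\lambda_e)w_n-\eta\nabla\mathcal L_{\mathcal B_n}(w_n),\qquad w_n\in\mathbb R^d. \tag{1}$$

Normalization makes the batch losses $\mathcal L_{\mathcal B}$ **scale-invariant**. Only the direction $w/|w|$ then matters, and it moves with the **effective learning rate** $\zeta=\eta/|w|^2$.

The Fast Equilibrium Conjecture of Li et al. (2020) makes two assertions. The law of the network stabilizes in time $O(1/\lambda_e)$, and the resulting equilibrium is independent of the initial parameter. Wang & Wang (2022) proved the first for Morse losses, isotropic noise and a small constant $\zeta$. Their equilibrium is a mixture $\sum_kp_k\mu_k$ of local Gibbs measures, in which $p_k$ is the initial mass of the $k$-th basin. The second assertion therefore fails in their model.

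In their §6.1 they propose an explanation. In practice $\zeta$ starts large, and an early hot period might spread the mass according to a high-temperature Gibbs measure. Their Question 6.1 asks for an analysis of this idea.

The hot period limits its own length, however: the noise that mixes the direction also increases $|w|$ and so lowers $\zeta$. This raises a quantitative question that does not seem to have been asked.

**Question 1.1.** *How large must the initial effective learning rate $\zeta_0$ be, in terms of the dimension and the noise, for the basin weights to forget the initial parameter?*

### 1.2. Earlier work and our goal

Li et al. (2022) proved fast mixing around a single connected manifold of minimizers. Li et al. (2024) allowed several basins and showed that a trajectory stays in its initial basin for an exponentially long time. Azizian et al. (2024; 2025) determined the long-run distribution and the transition times of SGD with a small constant step size. There the starting basin is forgotten only on exponential time scales.

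The self-induced decay of $\zeta$ was analyzed by Arora et al. (2019). It is far faster than the logarithmic cooling under which simulated annealing follows the Gibbs measure (Holley et al., 1989). The closest picture to ours is that of Yang et al. (2026), who argue from experiments and a two-valley model that SGD selects its valley in an early transient that then freezes.

To our knowledge, no earlier theorem gives independence of the initial parameter across basins within the fast-equilibrium time window, or says what it costs. Our goal is to do both.

### 1.3. Our contributions

(1) We prove that the basin is chosen in a time independent of $\lambda_e$, and that the weights converge to a canonical vector $p^*$ as $\zeta_0\to\infty$ (Theorems 3.2 and 3.3). The noise may be anisotropic and state-dependent, and the minima need not be isolated points. The discrete algorithm without weight decay selects the same $p^*$ when noise dominates (Theorem 3.4).

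(2) We answer Question 1.1 with matching upper and lower bounds (Theorems 4.2–4.5). This is the main result. With the loss normalized as in §4.1, the answer is:

| Noise | Required $\zeta_0$ |
|---|---|
| isotropic | $\Theta(d)$ |
| $0<\Lambda<1$ | $d^{1/(1-\Lambda^2)+o(1)}$ |
| $\Lambda=1$ | $e^{\Theta(d)}$ |
| $\Lambda>1$ | $\exp(e^{\Theta(d)})$ |

(3) We show that $p^*$ can give almost all its mass to a basin that is negligible for the Gibbs measure at every temperature (Theorem 5.1). The explanation of Wang and Wang thus predicts the independence correctly, but not the weights.

The upper bounds use the entropy argument of Röckner & Wang (2010). The lower bounds come from viewing the growth of $|w|$ as a reinforced urn, in the spirit of Hill et al. (1980). The three regimes resemble those of the mean-field Ising model (Levin et al., 2010).

### 1.4. Limitations

We treat one scale-invariant group of parameters and assume non-degenerate noise. We study the weights of the basins and leave mixing inside a basin to the works above. The lower bounds are worst-case constructions, and we report no experiments.

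The thresholds concern the SDE model, which Theorem 3.4 justifies in the noise-dominated limit. At a fixed noise level the discrete algorithm cannot profit from an arbitrarily large $\zeta_0$ in the same way, because its first step already caps the effective learning rate (see (12)).

## 2. Preliminaries

### 2.1. SDE model

Let $\mathcal L$ be the mean loss, $\Sigma$ the covariance of the stochastic gradient, and $h=\operatorname{Tr}\Sigma$. Following Li et al. (2020, Theorem 5.1), we model the direction $\overline W_t\in\mathbb S^{d-1}$ and $\gamma_t=\zeta_t^{-2}$ by

$$d\overline W_t=-\zeta_t\big(\nabla\mathcal L\,dt+\Sigma^{1/2}dB_t\big)-\tfrac12\zeta_t^2h\,\overline W_t\,dt,\qquad \frac{d\gamma_t}{dt}=-4\lambda_e\gamma_t+2h. \tag{2}$$

The coefficients are evaluated at $\overline W_t$. From now on $\nabla$, $\nabla^2$ and $\Delta$ are the gradient, Hessian and Laplacian of the sphere, and $\mathbf m$ is its normalized volume.

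### 2.2. Assumptions and wells

**Assumption 2.1.** *(Non-degenerate noise) $\Sigma$ is smooth, $\Sigma(x)x=0$, and $\Sigma(x)$ is positive definite on $T_x\mathbb S^{d-1}$.*

**Assumption 2.2.** *(Wells and strict saddles) $\mathcal L$ is smooth. There are disjoint compact sets $Z_1,\dots,Z_m$, $m\ge2$, on each of which $\mathcal L$ is constant. They have disjoint compact neighborhoods $O_k$ such that $\mathcal L>\mathcal L(Z_k)$ and $\nabla\mathcal L\ne0$ on $O_k\setminus Z_k$. At every critical point outside $\bigcup_kZ_k$, the Hessian has a negative eigenvalue.*

Both assumptions are in force throughout. The second covers all Morse and Morse–Bott losses with at least two components of local minima. Fix $Q>0$ so small that

$$U_k=\{x\in O_k:\mathcal L(x)\le\mathcal L(Z_k)+2Q\}$$

lies in the interior of $O_k$ for every $k$. Define $U_k'$ in the same way with $Q$ in place of $2Q$.

## 3. The cooling model

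### 3.1. Description of model

Put $b=\nabla\mathcal L/h$ and $\widehat\Sigma=\Sigma/h$. Introduce the clock

$$u=u_0+\int_0^th(\overline W_s)\zeta_s^2\,ds,\qquad u_0=-\log\zeta_0,$$

and write $X_u=\overline W_t$ and $R_u=1/\zeta_t$. Then (2) becomes

$$dX_u=-R_ub\,du+\widehat\Sigma^{1/2}dB_u-\tfrac12X_u\,du,\qquad \frac{d}{du}R_u^{-2}=-2R_u^{-2}+\frac{4\lambda_e}{h}. \tag{3}$$

Solving the second equation gives

$$e^{-2u}\le R_u^{-2}\le e^{-2u}+2\lambda_e/\min h. \tag{4}$$

**Definition 3.1.** The **cooling model** is (3) with $\lambda_e=0$, so that $R_u=e^u$. Its generator is

$$\mathcal A_uf=-e^u\,b\cdot\nabla f+\tfrac12\operatorname{Tr}(\widehat\Sigma\,\nabla^2f). \tag{5}$$

The rate $\zeta_0$ enters only through the starting time $u_0$. In particular, the hot period has length only about $\log\zeta_0$ on this clock.

### 3.2. Basin weights

Let $p_k(x,\zeta_0)$ be the probability that the cooling model, started from $x$ at time $u_0$, satisfies $\operatorname{dist}(X_u,Z_k)\to0$.

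**Theorem 3.2.** *We have $\sum_kp_k(x,\zeta_0)=1$. Moreover, there is $c>0$ with the following property. For all $\epsilon,\underline\zeta>0$ there are $t_0,\lambda_0>0$ such that, whenever $0<\lambda_e<\lambda_0$ and $\zeta_0\ge\underline\zeta$, the solution of (2) from any $x$ satisfies*

$$\Big|\,\mathbb P\big(\overline W_t\in U_k\text{ for all }t\in[t_0,e^{c/\sqrt{\lambda_e}}]\big)-p_k(x,\zeta_0)\Big|\le\epsilon\qquad(1\le k\le m).$$

Thus $p=(p_1,\dots,p_m)$ gives the weights throughout the fast-equilibrium window. We measure its dependence on the initial parameter by the **memory**

$$\mathcal M(\zeta_0)=\sup_{x,x'}\operatorname{dist}_{\rm TV}\big(p(x,\zeta_0),p(x',\zeta_0)\big).$$

**Theorem 3.3.** *There is a probability vector $p^*$ with positive entries such that:*

*(i) $\operatorname{dist}_{\rm TV}(p(x,\zeta_0),p^*)\le\mathcal M(\zeta_0)\le C\zeta_0^{-c}$ for all $x$ and $\zeta_0$, where $C,c>0$ depend on $(\mathcal L,\Sigma)$;*

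*(ii) $p^*$ is unchanged when $\mathcal L$ and $\Sigma$ are multiplied by arbitrary positive constants;*

*(iii) $\mathcal M$ is non-increasing and is positive at every finite $\zeta_0$.*

By (ii), a change of batch size that only rescales $\Sigma$ has no effect on $p^*$. By (iii), independence of the initial parameter is never exact.

### 3.3. Relation to the discrete algorithm

Let $\xi_{\mathcal B}$ be a random choice among finitely many smooth scale-invariant functions, with $\mathbb E\xi_{\mathcal B}=0$ and $\mathbb E\nabla\xi_{\mathcal B}\nabla\xi_{\mathcal B}^\top=\Sigma$. Every $\Sigma$ in Assumption 2.1 arises in this way. Indeed, the embedding theorem of Nash (1956) writes the metric $\Sigma$ as $\sum_{i=1}^Ndf_i^2$, and one can choose uniformly among the functions $\pm\sqrt Nf_i$.

**Theorem 3.4.** *Run (1) from the direction $x$ with $\lambda_e=0$, independent batches, and $\mathcal L_{\mathcal B}=\alpha\mathcal L+\xi_{\mathcal B}$. Let $\alpha\downarrow0$, with $\zeta_0$ bounded and $\zeta_0/\alpha\to\zeta\in(0,\infty]$. Then the probability that $w_n/|w_n|\in U_k$ for all large $n$ tends to $p_k(x,\zeta)$ if $\zeta<\infty$, and to $p_k^*$ if $\zeta=\infty$.*

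In particular, every fixed $\eta$ and $w_0$ lead to $p^*$ in this limit.

## 4. Three regimes of forgetting

### 4.1. Feedback of the noise

Fix a tolerance $\epsilon\in(0,1)$ and a constant $\theta\in(0,1)$.

**Definition 4.1.** The class $\mathcal C(d,\Lambda)$ consists of the pairs $(\mathcal L,\Sigma)$ on $\mathbb S^{d-1}$ for which there is a smooth factorization $\widehat\Sigma=AA^\top$, $A:\mathbb S^{d-1}\to\mathbb R^{d\times N}$, such that all unit tangent vectors $v$ satisfy

$$\|\partial_vA\|_F\le\Lambda,\qquad v^\top\widehat\Sigma v\ge\theta/d,\qquad|\langle v,\partial_vb\rangle|\le1. \tag{6}$$

The **forgetting threshold** is

$$\zeta_*(d,\Lambda)=\inf\{\zeta_0:\mathcal M(\zeta_0)\le\epsilon\text{ for all pairs in }\mathcal C(d,\Lambda)\}.$$

The first condition in (6) holds, for example, if the normalized noise $(\nabla\mathcal L_{\mathcal B}-\nabla\mathcal L)/\sqrt h$ is $\Lambda$-Lipschitz in mean square. The second says that a fixed fraction of the noise is isotropic. The third only fixes units: if its right side is replaced by $G$, the threshold is multiplied by $G$.

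### 4.2. Main theorems

All statements below concern large $d$, with $\Lambda,\epsilon,\theta$ fixed.

**Regime 1: Weak feedback.** A polynomial rate suffices, and its degree diverges as $\Lambda\uparrow1$.

**Theorem 4.2.** *If $0<\Lambda<1$, then $\zeta_*(d,\Lambda)=d^{1/(1-\Lambda^2)+o(1)}$.*

**Regime 2: Critical feedback.** In the worst case the memory is lost only by slow diffusion.

**Theorem 4.3.** *There are $c,C>0$, depending only on $\epsilon$ and $\theta$, such that $e^{cd}\le\zeta_*(d,1)\le e^{Cd}$.*

**Regime 3: Strong feedback.** The noise can create metastable states of its own, which persist however large the learning rate is.

**Theorem 4.4.** *If $\Lambda>1$, then for some $c>0$ depending only on $\theta$,*

$$c\min(\Lambda-1,1)\,d\le\log\log\zeta_*(d,\Lambda)\le\frac{60(\Lambda^2-1)}{\theta}\,d .$$

*For every $\kappa>0$, the lower bounds here and in Theorem 4.3 hold already for noise with constant trace and condition number at most $1+\kappa$, with $c$ depending also on $\kappa$.*

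For comparison, let $\zeta_*^{\rm iso}(d)$ be the threshold over the pairs with $\Sigma=\sigma^2\mathrm{Id}$ on tangent spaces that satisfy the third condition in (6). This is the noise of Wang & Wang (2022).

**Theorem 4.5.** *There are $c,C>0$, depending only on $\epsilon$, such that $cd\le\zeta_*^{\rm iso}(d)\le Cd$.*

In their notation, isotropic noise erases the initial parameter once the initial temperature $\beta_0=\zeta_0\sigma^2/2$ exceeds a constant multiple of $\max\|\nabla^2\mathcal L\|$. Theorem 4.4 shows that this conclusion is unstable. An arbitrarily small relative change of $\Sigma$ can raise the threshold from order $d$ to $\exp(e^{cd})$.

## 5. Discussions

### 5.1. Interpretations

**Normalized SGD as an urn.** Let $y$ be the share of $|w|^2$ held by a large block of coordinates, and let $F(y)$ be the share of the noise that the block receives. Norm is created by noise, so during the hot period $dy/du\approx F(y)-y$; the precise statement is (10). An imbalance decays if $F'<1$, persists if $F(y)=y$, and reinforces itself if $F'>1$. In the last case it takes time $e^{cd}$ to reverse. Since the time available is $\log\zeta_0$, a second exponential appears.

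**The weights are not Gibbs weights.** Write $\mu^{(\beta)}\propto e^{-\mathcal L/\beta}\,d\mathbf m$.

**Theorem 5.1.** *Let $d\ge3$, let the noise be isotropic, and let $\epsilon>0$. There is a loss with two local minima such that $p_1^*\ge1-\epsilon$, while the gradient-flow basin of $Z_1$ has $\mu^{(\beta)}$-measure at most $\epsilon$ for every $\beta\in(0,\infty]$.*

### 5.2. Open questions and future directions

**Question 5.2.** *What is the exponent in Theorem 4.2 if the condition number of $\Sigma$ is also bounded?* Our example for that theorem has a condition number that grows with $d$.

**Question 5.3.** *Which regime contains a given architecture?* Heuristically, two parallel branches that are homogeneous of degree $D$ receive noise in the ratio $y^{D-1}:(1-y)^{D-1}$. This gives $F'(1/2)=D-1$ and suggests that depth two is critical.

## A. Estimates for trajectories

In the appendices, $c$ and $C$ are positive constants that may change from line to line.

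### A.1. Moving against the drift

**Lemma A.1.** *Let $S$ be an adapted process, either continuous or indexed by the non-negative integers, such that $e^{aS}$ is a supermartingale for some $a>0$. For every stopping time $\tau$ and every $H>0$,*

$$\mathbb P\big(S_t-S_s\ge H\text{ for some }s\le\tau,\ t\ge s\big)\le\Big(1+\frac2H\,\mathbb E\sup_{s\le\tau}(S_0-S_s)\Big)e^{-aH/2}.$$

*Proof.* Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $S\le S_{\tau_i}-H/2$. If $s\in[\tau_i,\tau_{i+1})$ and $S_t-S_s\ge H$, then $S_t\ge S_{\tau_i}+H/2$. Given the past at $\tau_i$, the maximal inequality bounds the probability that such a $t$ exists by $e^{-aH/2}$. The number of $i$ with $\tau_i\le\tau$ is at most $1+\frac2H\sup_{s\le\tau}(S_0-S_s)$. Sum over $i$. □

Let $X$ solve (3), and let $f$ be smooth near a closed set $B$. A **passage of height $H$** for $(f,B)$ is a time interval $[s,t]$ on which $X$ stays in $B$ and $f(X_t)-f(X_s)\ge H$. The **drift** of $f$ is $-R_ub\cdot\nabla f+\frac12\operatorname{Tr}(\widehat\Sigma\nabla^2f)$.

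**Corollary A.2.** *Suppose that $\nabla f^\top\widehat\Sigma\nabla f\le V$ on $B$.*

*(i) If the drift of $f$ on $B$ is at most $-\mu<0$ at all times after $j$, then a passage of height $H$ starts in $[j,j+1]$ with probability at most*
$$\big(1+(2\mu+4\sqrt V)/H\big)\,e^{-\mu H/V}.$$

*(ii) If the drift on $B$ is at most $\nu\ge0$ during a time interval of length $T$, and $\nu T<H$, then that interval contains a passage of height $H$ with probability at most $4VT/(H-\nu T)^2$.*

*Proof.* The martingale $N_u=\int^u1_B(X)\,\nabla f^\top\widehat\Sigma^{1/2}dB$ has $d\langle N\rangle\le V\,du$.

In (i), the process $S_u=N_u-\mu u$ rises by at least $H$ during a passage, and $e^{2\mu S/V}$ is a supermartingale. Also $\mathbb E\sup_{[j,j+1]}(S_j-S)\le\mu+2\sqrt V$ by Doob's inequality. Apply Lemma A.1.

In (ii), a passage forces $N$ to move at least $(H-\nu T)/2$ from its value at the start of the interval. Apply Kolmogorov's inequality. □

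### A.2. Reaching a well

Avoidance of strict saddles is classical (Pemantle, 1990). We need the following uniform version.

**Lemma A.3.** *There are $\rho,C>0$ such that, if $R_u\ge\rho$ for all $u\ge j$, then the expected time after $j$ to reach $\bigcup_kU_k'$ is at most $C$, from any position.*

*Proof.* Let $\omega$ be smooth, positive on $(-\infty,0)$ and zero on $[0,\infty)$. Write $\mathsf H=\nabla^2\mathcal L$ and

$$q=\langle\omega(\mathsf H)\nabla\mathcal L,\nabla\mathcal L\rangle .$$

This function is smooth and non-negative, so $|\nabla q|\le C\sqrt q$. Since $\omega(\mathsf H)\mathsf H\preceq0$,

$$\nabla\mathcal L\cdot\nabla q=2\langle\omega(\mathsf H)\mathsf H\nabla\mathcal L,\nabla\mathcal L\rangle+O(|\nabla\mathcal L|^3)\le C_1|\nabla\mathcal L|^3 .$$

Let $Z'$ be the compact set of critical points outside $\bigcup_kZ_k$. On $Z'$ the form $\nabla^2q=2\mathsf H\omega(\mathsf H)\mathsf H$ is positive semidefinite and non-zero. Hence there is $a>0$ with $\frac12\operatorname{Tr}(\widehat\Sigma\nabla^2(\mathcal L-aq))\le-2$ on $Z'$.

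Put $\phi=\mathcal L-a\,g(q)$, where $g$ is smooth, $g(s)=s$ near $0$, $0\le g'\le1$, and $g'=0$ on $[\delta,\infty)$. For small $\delta$ we have $\nabla\mathcal L\cdot\nabla\phi\ge\frac12|\nabla\mathcal L|^2$ everywhere. Where $|\nabla\mathcal L|\le1/(2aC_1)$, this follows from the cubic bound. Elsewhere it follows from $|ag'(q)\nabla q|\le Ca\sqrt\delta$.

The drift of $\phi$ is therefore at most $-R_u|\nabla\mathcal L|^2/(2h)+\frac12\operatorname{Tr}(\widehat\Sigma\nabla^2\phi)$. This is at most $-1$ in a neighborhood of $Z'$. On the rest of the complement of $\bigcup_kU_k'$ the gradient is bounded below, so the same bound holds once $\rho$ is large. Optional stopping bounds the expected time by $\max\phi-\min\phi$. □

## B. Proof of Theorem 3.2

By (4), $R_u\ge c\,r_i$ for $u\ge i$, where $r_i=\min(e^i,\lambda_e^{-1/2})$. Consider the shell

$$B_k=\{x\in O_k:Q\le\mathcal L(x)-\mathcal L(Z_k)\le2Q\}.$$

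The gradient is bounded below on $B_k$. Once $r_i$ is large, the drift of $\mathcal L$ there is thus at most $-c\,r_i$ after time $i$. A trajectory that visits $U_k'$ and later leaves $U_k$ makes a passage of height $Q$ for $(\mathcal L,B_k)$. By Corollary A.2(i), the probability that such a passage starts in $[j,u_{\max}]$ is at most

$$C\sum_{i\ge j}e^{-c_1e^i}+Cu_{\max}e^{-c_1/\sqrt{\lambda_e}}. \tag{7}$$

By Lemma A.3, for large $j$ and small $\lambda_e$ the trajectory visits $\bigcup_kU_k'$ during $[j,2j]$ with probability at least $1-C/j$.

Suppose first that $\lambda_e=0$. The second term of (7) is then absent and we may take $u_{\max}=\infty$. With probability at least $1-\epsilon_j$, where $\epsilon_j\to0$, the trajectory stays in a single $U_k$ from time $2j$ on. This holds for every small $Q$, so $X$ converges to some $Z_k$ almost surely. Hence $\sum_kp_k=1$, and $\mathbb P(X_{2j}\in U_k)\ge p_k-\epsilon_j$ whenever $u_0\le j$.

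Now let $\lambda_e>0$. By (4), $0\le e^u-R_u\le C\lambda_ee^{3u}$. Girsanov's theorem bounds the relative entropy between the path laws with and without weight decay on $[u_0,2j]$ by

$$C\lambda_e^2\int_{-\infty}^{2j}e^{6u}\,du,$$

uniformly in $x$ and $u_0$. Take $u_{\max}=e^{c_1/(2\sqrt{\lambda_e})}$. For fixed $j\ge-\log\underline\zeta$ and $\lambda_e\to0$, we obtain

$$\mathbb P\big(X_u\in U_k\text{ for all }u\in[2j,u_{\max}]\big)\ge p_k-2\epsilon_j-o(1).$$

We have $dt/du=R_u^2/h$. So the clock reaches $2j$ by the time $t_0=e^{4j}/(2\min h)$, and afterwards $du/dt\le C$. With $c=c_1/4$ and $\lambda_e$ small, the interval $[t_0,e^{c/\sqrt{\lambda_e}}]$ is therefore mapped into $[2j,u_{\max}]$. This gives the lower bound in the theorem. The upper bound follows because the $m$ events are disjoint and $\sum_kp_k=1$. □

## C. Proof of the upper bounds and of Theorem 3.3

### C.1. An entropy bound

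Let $P_{s,s'}$ be the transition operators of the cooling model. The proof below follows the interpolation argument of Röckner & Wang (2010).

**Proposition C.1.** *For a pair in $\mathcal C(d,\Lambda)$, times $s_0<s_1\le0$, and all $x,x'$,*

$$\mathrm{KL}\big(P_{s_0,s_1}(x,\cdot)\,\|\,P_{s_0,s_1}(x',\cdot)\big)\le K(s_1-s_0),\qquad K(T)=\frac{37d}{\theta}\Big(\int_0^Te^{(1-\Lambda^2)s}ds\Big)^{-1}.$$

*Proof.* Realize the process as $dX=-e^ub\,du+A\,dB-\frac12X\,du$. Its coefficients are smooth, so it depends smoothly on the starting point. The derivative $J$ in a unit tangent direction satisfies

$$dJ=-e^u\partial_Jb\,du+\partial_JA\,dB-\tfrac12J\,du .$$

By (6), $\frac d{du}\mathbb E|J|^2\le(\Lambda^2-1+2e^u)\,\mathbb E|J|^2$. For $s\le0$ this gives $\mathbb E|J_s|^2\le w(s):=e^{2+(\Lambda^2-1)(s-s_0)}$. By Cauchy–Schwarz,

$$|\nabla P_{s_0,s}f|^2\le w(s)\,P_{s_0,s}|\nabla f|^2. \tag{8}$$

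Let $f>0$ be smooth and put $f_s=P_{s,s_1}f$. Let $x_s$, for $s\in[s_0,s_1]$, run along a shortest geodesic from $x'$ to $x$ with speed proportional to $1/w(s)$. Set

$$\Phi(s)=(P_{s_0,s}\log f_s)(x_s),\qquad I(s)=(P_{s_0,s}|\nabla\log f_s|^2)(x_s).$$

We have $(\partial_s+\mathcal A_s)\log f_s=-\frac12|A^\top\nabla\log f_s|^2$. So (6) and (8) give

$$\Phi'\le-\frac{\theta}{2d}I+|\dot x_s|\sqrt{wI}\le\frac{d}{2\theta}\,w\,|\dot x_s|^2 .$$

The geodesic has length at most $\pi$, and $e^2\pi^2/2<37$. Integration yields

$$P_{s_0,s_1}\log f(x)\le\log P_{s_0,s_1}f(x')+K(s_1-s_0).$$

The variational formula for relative entropy completes the proof. □

### C.2. Upper bounds in Theorems 4.2–4.5

The Markov property gives $p(\cdot,\zeta_0)=P_{u_0,u}\,p(\cdot,e^{-u})$ for $u\ge u_0$. We use the two inequalities $\operatorname{dist}_{\rm TV}^2\le\frac12\mathrm{KL}$ and $\operatorname{dist}_{\rm TV}\le1-\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemmas 2.5 and 2.6). Apply the first on $[u_0,0]$. Apply the second on consecutive subintervals of length $T$, over which the total variation contraction coefficients multiply. For $\zeta_0>1$,

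$$\mathcal M(\zeta_0)^2\le\tfrac12K(\log\zeta_0),\qquad\mathcal M(\zeta_0)\le\big(1-\tfrac12e^{-K(T)}\big)^{\lfloor(\log\zeta_0)/T\rfloor}. \tag{9}$$

The first bound gives

$$\zeta_*(d,\Lambda)\le\Big(1+\frac{19d}{\theta\epsilon^2}\Big)^{1/(1-\Lambda^2)}\quad(\Lambda<1),\qquad\log\zeta_*(d,1)\le\frac{19d}{\theta\epsilon^2}.$$

For isotropic noise take $A=(\mathrm{Id}-xx^\top)/\sqrt{d-1}$. Then (6) holds with $\Lambda^2=2/(d-1)$ and $\theta=1$, and the bound for $\Lambda<1$ is $O(d)$.

For $\Lambda>1$ take $T=1/(\Lambda^2-1)$, so that $K(T)\le59(\Lambda^2-1)d/\theta$. The second bound in (9) gives $\log\zeta_*\le T\lceil2e^{K(T)}\log(1/\epsilon)\rceil$, which implies the claim for large $d$. □

### C.3. Proof of Theorem 3.3

Replacing $(\mathcal L,\Sigma)$ by $(a_1\mathcal L,a_2\Sigma)$ leaves $\widehat\Sigma$ unchanged and multiplies $b$ by $a_1/a_2$. In (5) this is a translation of time. The new weights are therefore $p(x,a_2\zeta_0/a_1)$.

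After such a rescaling, any pair satisfies (6) for some $\Lambda$ and $\theta$, with $A=\widehat\Sigma^{1/2}$. The second bound in (9), with $T=1$, gives $\mathcal M(\zeta_0)\le C\zeta_0^{-c}$.

By the Markov property, the closed convex hulls of the sets $\{p(x,\zeta_0):x\in\mathbb S^{d-1}\}$ decrease as $\zeta_0$ increases. Their diameters are $\mathcal M(\zeta_0)$, so they shrink to a point $p^*$. This proves (i), (ii) and the monotonicity in (iii).

The function $f_k(x,u)=p_k(x,e^{-u})$ is a smooth solution of $(\partial_u+\mathcal A_u)f_k=0$. By (7), it tends to $1$ uniformly on $U_k'$ as $u\to\infty$. Transition densities are positive, so $\min_xf_k(x,0)>0$, and hence $p_k^*>0$.

Finally we use backward uniqueness (Lions & Malgrange, 1960): a smooth solution of a linear uniformly parabolic equation with smooth coefficients on a closed manifold vanishes identically if it vanishes at one time. If $\mathcal M(\zeta_0)=0$, then $f_1(\cdot,u_0)$ is constant, so $f_1$ equals that constant for all $u\ge u_0$. This is impossible, since $f_1\to1$ on $U_1'$ and $f_1\to0$ on $U_2'$. □

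## D. Proof of the lower bounds

Constants in this section do not depend on $d$.

### D.1. A two-block family

Write $x=(x',x'')\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$ with $2\le d_1\le d/2$, and put $y=|x'|^2$. Then

$$\nabla y=2\big((1-y)x',-yx''\big),\qquad|\nabla y|^2=4y(1-y),\qquad\|\nabla^2y\|\le2 .$$

For a smooth function $F:[0,1]\to(0,1)$, define

$$D=\frac{F(y)}{d_1}\mathrm{Id}\oplus\frac{1-F(y)}{d-d_1}\mathrm{Id},\qquad P=\mathrm{Id}-xx^\top,\qquad A=\frac{PD^{1/2}}{\|PD^{1/2}\|_F},\qquad\Sigma=AA^\top .$$

Thus $h\equiv1$. For $y_1\in(0,1)$, let $\mathcal L=\ell(y)$, where

$$\ell'(y)=\frac14\cdot\frac{y_1-y}{y_1+y}.$$

The minima are $Z_1=\{y=0\}$ and $Z_2=\{y=1\}$. The other critical points form the set $\{y=y_1\}$, where $\ell''<0$. So Assumption 2.2 holds. Also $\|\nabla^2\mathcal L\|\le2|\ell'|+4y|\ell''|\le1$, which is the third condition in (6).

**Lemma D.1.** *Put $\Gamma^2=\sup_y\frac{F'(y)^2\,y(1-y)}{F(y)(1-F(y))}$. Then $\|\partial_vA\|_F^2\le\Gamma^2+C(1+\Gamma^2)/d_1$ for unit tangent $v$. On tangent spaces, $\Sigma$ is at least the least eigenvalue of $D$, and its condition number is at most that of $D$. Moreover,*

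$$\mathcal A_uy=F-y+O\Big(\frac{F+y}{d_1}\Big)+e^uy(1-y)\frac{y-y_1}{y+y_1},\qquad\nabla y^\top\Sigma\nabla y\le\frac{8y(F+y)}{d_1}. \tag{10}$$

*Proof.* Since $\|D\|\le1/d_1$, the quantity $\|PD^{1/2}\|_F^2=1-x^\top Dx$ lies in $[1-1/d_1,1]$. The claims about eigenvalues follow.

Next, $\|\partial_vD^{1/2}\|_F^2=(\partial_vF)^2/(4F(1-F))\le\Gamma^2$, and the operator norm of $\partial_vD^{1/2}$ is at most $\Gamma/\sqrt{d_1}$. Since $\partial_vP=-vx^\top-xv^\top$, the matrix $(\partial_vP)D^{1/2}$ has Frobenius norm at most $\sqrt{2/d_1}$ and nuclear norm at most $2/\sqrt{d_1}$. Expanding the square gives

$$\|\partial_v(PD^{1/2})\|_F^2\le\Gamma^2+(2+4\Gamma)/d_1 .$$

Any non-vanishing matrix field $M$ satisfies $\|\partial_v(M/\|M\|_F)\|_F\le\|\partial_vM\|_F/\|M\|_F$. This proves the first claim.

Let $\Pi$ be the projection onto the first block. Itô's formula gives

$$\mathcal A_uy=\operatorname{Tr}(\Pi\Sigma)-y-4e^uy(1-y)\ell'(y).$$

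Here $\operatorname{Tr}(\Pi PDP)=F-2x^\top\Pi Dx+y\,x^\top Dx=F+O(y/d_1)$. Finally, $\nabla y^\top D\nabla y\le4y(F+y)/d_1$. Dividing by $1-x^\top Dx$ gives (10). □

In §D.2 and §D.3 we start one trajectory at $y=0$ and another at $y=1$. If each reaches $\{y=y_1\}$ with probability at most $q$, then $\mathcal M(\zeta_0)\ge1-2q$.

### D.2. Proof of Theorem 4.2

Fix $0<a<\Lambda^2$ and $0<\delta<1/4$. Set

$$d_1=\lfloor d^\delta\rfloor,\qquad y_1=d^{2\delta-1},\qquad F(y)=\frac{d_1}d+\frac{ay}{1+2y/(1-\theta)},\qquad\zeta_0=d^{\frac{1-4\delta}{1-a}} .$$

For large $d$ we have $d_1/d\le F\le1-\theta$, so the second condition in (6) holds. Also $F'^2y/F\le a$ and $1-F\ge(1-d_1/d)(1-y)$, so $\Gamma^2\le a+o(1)$. By Lemma D.1, the pair lies in $\mathcal C(d,\Lambda)$.

On $\{y_1/4\le y\le d^{-\delta}\}$ we have $F/y=a+o(1)$ uniformly. There (10) gives

$$\mathcal A_u\log y=-(1-a)+o(1)+e^u(1-y)\frac{y-y_1}{y+y_1}, \tag{11}$$

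and Corollary A.2 applies to $\pm\log y$ with $V=C/d_1$.

*Start at $y=0$.* To reach $y_1$, the trajectory must make a passage of height $\log2$ for $\log y$ on $\{y_1/4\le y\le y_1/2\}$. By (11) the drift there is at most $-c(1+e^u)$. Summing Corollary A.2(i) over unit time intervals bounds the probability by $C(1+\log\zeta_0)e^{-cd_1}=o(1)$.

*Start at $y=1$.* On $\{4y_1\le y\le d^{-\delta}\}$ the drift of $-\log y$ is at most $\nu=1-a+o(1)$. To reach $4y_1$ by time $u=3$, the trajectory must make a passage of height $H=(1-3\delta)\log d-\log4$ within the time $T=3+\log\zeta_0$. Since $H-\nu T=(\delta+o(1))\log d$, Corollary A.2(ii) bounds the probability by $o(1)$.

After time $3$, the drift of $-\log y$ on $\{2y_1\le y\le4y_1\}$ is at most $2-e^u/4\le-e^u/8$. By Corollary A.2(i), the trajectory then crosses this set downwards with probability at most $Ce^{-cd_1}$.

Thus $\mathcal M(\zeta_0)\to1$, and $\zeta_*\ge d^{(1-4\delta)/(1-a)}$ for large $d$. Let $a\uparrow\Lambda^2$ and $\delta\downarrow0$. □

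### D.3. Proof of Theorems 4.3 and 4.4

Take $d_1=\lfloor d/2\rfloor$ and $y_1=1/2$, and write $y=\frac12(1+\sin\vartheta)$ with $|\vartheta|\le\pi/2$. Fix a small $\vartheta_0>0$. Let $g$ be smooth and odd, with $0\le g'\le1$, $g(\vartheta)=\vartheta$ on $[0,\vartheta_0]$, and $g$ constant on $[2\vartheta_0,\pi/2]$. For $a\in[\frac12,2]$ put

$$F=\tfrac12\big(1+\sin(a\,g(\vartheta))\big).$$

This is a smooth function of $y$ with $\Gamma=a$ and $|F-\frac12|\le2\vartheta_0$. If $\vartheta_0$ is small in terms of $\theta$ and $\kappa$, then for large $d$ the second condition in (6) holds and the condition number is at most $1+\kappa$.

Let $H=\frac16\sin\vartheta_0$, $f=-|y-\frac12|$, and $B=\{H\le|y-\frac12|\le3H\}$. On $B$ we have $F-y=\frac12(\sin a\vartheta-\sin\vartheta)$, and Corollary A.2 applies with $V=C/d$.

*The case $\Lambda>1$.* Take $a=\min(\frac{1+\Lambda}2,2)$. For large $d$ the pair lies in $\mathcal C(d,\Lambda)$, and (10) gives $\mathcal A_uf\le-c(a-1+e^u)$ on $B$. Either trajectory must make a passage of height $2H$ to reach $y_1$. Summing Corollary A.2(i) over unit time intervals gives, for $\zeta_0\ge1$,

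$$\mathcal M(\zeta_0)\ge1-C(1+\log\zeta_0)\,e^{-c(a-1)d}.$$

The right side tends to $1$ when $\log\zeta_0=e^{c(a-1)d/2}$. This proves Theorem 4.4.

*The case $\Lambda=1$.* Take $a=1-C_1/d$, with $C_1$ so large that Lemma D.1 gives $\|\partial_vA\|_F\le1$. Now $\mathcal A_uf\le C/d-ce^u$ on $B$. Let $\log\zeta_0=c_2d$ with $c_2$ small.

By Corollary A.2(ii), either trajectory reaches $|y-\frac12|=2H$ before time $0$ with probability at most $Cc_2$. By Corollary A.2(i), it moves from $|y-\frac12|=2H$ to $|y-\frac12|=H$ after time $0$ with probability at most $Ce^{-cd}$. Hence $\mathcal M(\zeta_0)>\epsilon$ if $c_2$ is small and $d$ is large. This proves Theorem 4.3. □

### D.4. Proof of Theorem 4.5

Take $\Sigma=P/(d-1)$ and $\mathcal L=-z^2/2$, where $z$ is the first coordinate. Then $\|\nabla^2\mathcal L\|\le1$, the minima are $z=\pm1$, and

$$dz=\big(e^u(1-z^2)-\tfrac12\big)z\,du+dN,\qquad d\langle N\rangle\le du/(d-1).$$

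Start from $z=1$ with $\zeta_0\ge1$. As long as $z>0$,

$$e^{u/2}z_u\ge\zeta_0^{-1/2}+\int_{u_0}^ue^{s/2}dN_s .$$

At $u=1$ the integral has variance at most $e/(d-1)$. By Kolmogorov's inequality, $z>2r$ at time $1$ with probability at least $1-C\zeta_0/d$, where $r=\zeta_0^{-1/2}/8$.

After time $1$, the function $-z/r$ has drift at most $-e^u/2$ on $\{r\le z\le2r\}$, with $V=64\zeta_0/(d-1)$. By Corollary A.2(i), the probability of ever crossing this set downwards tends to $0$ with $\zeta_0/d$. The start $z=-1$ is symmetric. So $\mathcal M(cd)>\epsilon$ for small $c$ and large $d$. □

## E. Proof of Theorem 3.4

Put $x_n=w_n/|w_n|$, $\zeta_n=\eta/|w_n|^2$, and $g_n=\alpha\nabla\mathcal L(x_n)+\nabla\xi_{\mathcal B_n}(x_n)$. These gradients are bounded and tangent to the sphere. Scale invariance turns (1) into

$$x_{n+1}=\frac{x_n-\zeta_ng_n}{\sqrt{1+\zeta_n^2|g_n|^2}},\qquad\zeta_{n+1}=\frac{\zeta_n}{1+\zeta_n^2|g_n|^2}. \tag{12}$$

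The sequence $u_n=\log(\alpha/\zeta_n)$ is non-decreasing. Its increments are bounded and have conditional mean at least $c\zeta_n^2$. Hence, for every $i$,

$$\mathbb E\sum_{n:\,i\le u_n<i+1}\zeta_n^2\le C, \tag{13}$$

and in particular $u_n\to\infty$. For smooth $f(x,u)$ with bounded derivatives, Taylor's formula gives

$$\mathbb E\big[f(x_{n+1},u_{n+1})-f(x_n,u_n)\,\big|\,x_n,u_n\big]=\zeta_n^2\big(h\,(\partial_u+\mathcal A_u)f+O(\zeta_n+\alpha^2)\big). \tag{14}$$

*Convergence on bounded intervals.* We use the diffusion approximation theorem (Stroock & Varadhan, 1979, Theorem 11.2.3). It states that Markov chains with vanishing jumps converge in law when their starting points converge and their rescaled drifts and covariances converge locally uniformly to the continuous coefficients of a well-posed martingale problem.

With time step $\alpha^2$, (14) identifies the limiting generator as $e^{-2u}h(\partial_u+\mathcal A_u)$. This is a time change of the cooling model, and $u$ increases strictly along it. So if $(x_0,u_0)\to(x,-\log\zeta)$, the position at which $u_n$ first exceeds a fixed level $j>-\log\zeta$ converges in law to $X_j$.

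*Trapping.* Let $i$ be large and $u_n\ge i$. By (14), the increment of $\mathcal L$ from a point of the shell $B_k$ has conditional mean at most $-\mu\zeta_n^2$, where $\mu=ce^i$. The centered increment is at most $C\zeta_n$ in absolute value.

Starting when $u_n$ first reaches $i$, let $S$ be the sum of the centered increments made from $B_k$, minus $\mu\sum\zeta_n^2$. By Hoeffding's lemma, $e^{c\mu S}$ is a supermartingale. By (13) and Doob's inequality, the expected maximal drop of $S$ below its initial value, up to the time $u_n$ reaches $i+1$, is at most $C(1+\mu)$.

Steps have length $O(\alpha)$. So for small $\alpha$, a trajectory that visits $U_k'$ and then leaves $U_k$ makes $S$ rise by at least $Q/2$. By Lemma A.1, the probability that this happens after level $j$ is at most $C\sum_{i\ge j}e^{i-ce^i}$, uniformly in small $\alpha$.

*Conclusion for $\zeta<\infty$.* The lower limit of the probability in the theorem is at least

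$$\mathbb P(X_j\in\operatorname{int}U_k')-C\sum_{i\ge j}e^{i-ce^i},$$

which tends to $p_k(x,\zeta)$ as $j\to\infty$. The events are disjoint and $\sum_kp_k=1$, so convergence follows. It is uniform in $x$, because the argument allows converging starting points and $p$ is continuous.

*Conclusion for $\zeta=\infty$.* Fix $j$ and stop at the first $n$ with $u_n\ge-j$. By (12), $\zeta_{n-1}\le C\zeta_n\le C\alpha e^j$, so $u_n\to-j$ as $\alpha\to0$. By the previous case, every limit point of the probability vector lies in the closed convex hull of $\{p(x,e^j):x\in\mathbb S^{d-1}\}$. These hulls shrink to $p^*$ as $j\to\infty$. □

## F. Proof of Theorem 5.1

By Theorem 3.3(ii) we may take $h\equiv1$. Let $z$ be the last coordinate, and fix $0<z_1<z_2<z_3<1$ with $\mathbf m(z\ge z_1)\le\epsilon/e^2$. Let $C_r$ be the cap of small radius $r$ about the south pole, and put $D=1-\log\mathbf m(C_{r/2})$. Define

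$$\mathcal L=\ell_1(z)+\ell_2(z)+\delta z,$$

with small $\delta>0$ and smooth profiles chosen as follows:

- $\ell_1=0$ on $[-1,z_1]$, $\ell_1''<0$ on $(z_1,1]$, and $\ell_1(1)=-1$;
- $\ell_2$ is non-decreasing, equal to $-D$ on $C_{r/2}$, and equal to $0$ outside $C_r$.

The only minima are the north pole $Z_1$ and the south pole $Z_2$. The other critical points form one latitude in $\{z>z_1\}$, where the Hessian has a negative eigenvalue.

*Gibbs weight.* The basin of $Z_1$ lies in $\{z\ge z_1\}$, where $\mathcal L\ge-1$. The partition function is at least $\max(e^{-1/\beta},\mathbf m(C_{r/2})e^{D/\beta})$. Using the first term for $\beta\ge1$ and the second for $\beta\le1$ gives $\mu^{(\beta)}(z\ge z_1)\le\epsilon$.

*The northern well traps.* On $\{z_2\le z\le z_3\}$, the drift of $-z$ is at most $C-ce^u$, uniformly in $r$ and in small $\delta$. By Corollary A.2(i), we can fix $j>0$ such that this band is crossed downwards after time $j$ with probability at most $\epsilon/3$.

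*One of the wells is found.* Let $\phi(z)$ be the mean time for the diffusion with generator $\Delta/(2(d-1))$ to reach $\{z\ge z_3\}$. It is decreasing in $z$, so $\phi'\ell_1'\ge0$. Outside $C_r\cup\{z\ge z_3\}$ we therefore have $\mathcal A_u\phi\le-1+C\delta e^u$.

Put $u_1=j+6\max\phi/\epsilon$. Fix $\delta$ so small that this drift is at most $-\frac12$ up to time $u_1$, and that $2\delta e^{u_1}\le1$. With probability at least $1-\epsilon/3$, the trajectory then visits $C_r\cup\{z\ge z_3\}$ during $[j,u_1]$. None of $j,u_1,\delta$ depends on $r$.

*The southern well is missed.* Start from the uniform law at a time $u_0<u_2:=-\log D$. The density solves

$$\partial_u\varrho=\frac{\Delta\varrho}{2(d-1)}+e^u\operatorname{div}(\varrho\nabla\mathcal L).$$

The function $\exp\big(2(d-1)e^u(\max\mathcal L-\mathcal L)\big)$ is at least $1$, is non-decreasing in $u$, and annihilates the right side. By the comparison principle it dominates $\varrho$. Since $\max\mathcal L-\min\mathcal L\le3D$, we get $\varrho\le e^{6(d-1)}$ at time $u_2$.

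The function $\psi=\log\frac2{1+z}$ is non-negative and integrable. For $d\ge3$,

$$\Delta\psi=\frac{1+(d-2)z}{1+z}\le d-2 .$$

Outside $C_r$ and up to time $u_1$, the loss contributes $e^u(1-z)(\ell_1'+\delta)\le1$ to $\mathcal A_u\psi$. Since $\psi\ge2\log(1/r)$ on $C_r$, optional stopping gives

$$\mathbb P\big(X\text{ visits }C_r\text{ during }[u_2,u_1]\big)\le\frac{C(1+u_1+\log D)}{\log(1/r)} .$$

As $D=O(\log(1/r))$, this is at most $\epsilon/3$ for small $r$.

Combining the three estimates, $\int p_1(x,\zeta_0)\,d\mathbf m(x)\ge1-\epsilon$ for all large $\zeta_0$. Letting $\zeta_0\to\infty$ gives $p_1^*\ge1-\epsilon$. □
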